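# How the Majority Can Cancel What Rare Counterexamples Teach

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare counterexamples stop a shortcut from fitting the data and so keep majority gradients active. In a two-feature model, Anonymous (2026) showed that these gradients accelerate correction, by an amount that depends on how feature strengths are paired. We determine how large the effect of pairing can be when the robust feature must itself be learned. We study population gradient flow on the logistic loss, with Gaussian images in dimension $d$, noiseless balanced labels that depend on a fixed number of directions, and an additive background channel. The majority can cancel the counterexample signal on all polynomials below the threshold degree $k$ of the label, and no further. For a linear first layer whose slightly noisy output feeds an optimally fitted head, the worst-case correction time is $d^{k-1}$, up to a logarithmic factor. For an intersection of two halfspaces, the exponent is unbounded. At small counterexample probability $\epsilon$ and $d\ge1/\epsilon$, this learner corrects in time $O(\epsilon^{-1}\log d)$ under independent pairing. A constructed pairing with the same marginals, counterexamples, and any prescribed number of mixed moments delays correction beyond any prescribed power of $1/\epsilon$. The delay also holds for narrow deep networks and wide two-layer networks started at the background-only predictor.

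**Keywords:** shortcut learning, feature pairing, threshold degree, multi-index models, lower bounds

## 1 Introduction

A model that recognizes objects by their backgrounds fails when the backgrounds change (Geirhos et al., 2020). A learned background also suppresses the gradients that would teach the object (Pezeshki et al., 2021). Anonymous (2026) identified an indirect way in which counterexamples help: they limit the shortcut weight, and this reactivates majority samples. The response depends on *feature pairing*, the assignment of shortcut strengths to majority samples, even at fixed marginals and covariance.

In that paper's model, the robust feature is an input coordinate with the sign of the label. Every majority gradient therefore increases its weight. For a fixed set of strengths, the initial robust growth rate is of order $\epsilon$ under every pairing, and pairing changes the leading correction time by a bounded factor. The accompanying experiments use networks that compute the robust feature from an image. When that feature has to be learned, is the effect still bounded, and does the majority still help?

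Both properties can fail. The shortcut weight induces a positive reweighting of the images, and the pairing determines that reweighting. The reweighted label can lose all of its low-degree correlations. The exact limit is the *threshold degree*, the least degree of a polynomial with the sign of the label. It equals one in the two-feature model, which is why cancellation cannot occur there.

Qiu et al. (2024) and LaBonte & Muthukumar (2026) analyze how a shortcut slows the learning of Boolean features. Their shortcuts are independent of the core input given the label, which corresponds to independent pairing here. Without shortcuts, learning times are governed by information and leap exponents (Ben Arous et al., 2021; Abbe et al., 2023; Barzilai & Shamir, 2026). These exponents can change with the loss or the input distribution (Joshi et al., 2024; Cornacchia et al., 2025). We take the fitted-head learner and its overlap matrix from Bietti et al. (2023), who obtain time scales of the form $d^{k-1}$ for squared loss. Their head is a linear function of the target. Under logistic loss the sample weights change with the head, so our upper bounds need a different argument.

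The duality between threshold degree and orthogonalizing distributions is classical (Aspnes et al., 1994). So is the high threshold degree of intersections of halfspaces (Minsky & Papert, 1969; Sherstov, 2013). Razborov & Sherstov (2010) use orthogonalizing distributions that are bounded below, and Diakonikolas et al. (2021) use a related duality under Gaussian inputs. Those arguments choose the input distribution or the label noise. Here the labeled images are fixed and easy to learn, and training produces the hard reweighting itself.

Our main contributions, all for the model of Section 2, are:

- We show that the majority response can cancel the counterexample signal exactly up to the threshold degree.
- For a label of threshold degree $k$, we prove that the fitted-head learner corrects in time $O(d^{k-1}\log d)$ under every pairing. For suitable strengths and rarity, some pairing requires $\Omega(d^{k-1})$.
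- For one intersection of two halfspaces, we separate two moment-matched pairings by any prescribed power of $1/\epsilon$ or of $d$. The slow side also holds for jointly trained networks started at the background-only predictor.

## 2 Problem Setup

**Data distribution.** An image is $x\sim\mathcal N(0,I_d)$. Its label is $y=f(z)\in\{-1,1\}$, where $z=U^\top x$ and $U\in\mathbb R^{d\times r}$ has orthonormal columns. The dimension $r$ and the function $f$ are fixed, and $\mathbb Ef=0$. The background is $x_{\rm s}=yA$.

With probability $\epsilon<1/2$, independently of the image, the sample is a counterexample and $A=-b<0$. Otherwise it is a majority sample and $A=a>0$. A *pairing* $P$ is a conditional law of $a$ given $z$, supported on a fixed finite set. We assume $(1-\epsilon)\mathbb Ea>\epsilon b$.

The threshold degree $\deg_\pm f$ is the least degree of a nonzero polynomial $p$ with $fp\ge0$ almost everywhere. It is infinite if there is no such polynomial. Our main example is

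$$f_\wedge(z)=1\iff z_1>-o_1\ \text{ and }\ z_2>-o_2,\qquad \Phi(o_1)\Phi(o_2)=\tfrac12,\quad o_1\ne o_2,\tag{1}$$

where $\Phi$ is the standard normal distribution function.

**Controlled comparison.** In the *independent pairing* $Q$, the strength $a$ has law $\nu$ regardless of the image. A pairing $P$ is *matched to order $J$* if $a$ has law $\nu$ within each class and

$$\mathbb E_P[a^j\mid z]=\mathbb E_\nu[a^j],\qquad 1\le j\le J.$$

Then $P$ and $Q$ have the same marginals and counterexamples. They also give the same value of $\mathbb E[\phi(x)x_{\rm s}^j]$ for every integrable $\phi$ and every $j\le J$.

**Model.** The predictor is $h(x)+sx_{\rm s}$, as in the two-branch experiments of Anonymous (2026). Its margin is $m=yh+sA$ and its loss is $L=\mathbb E\ell(m)$, with $\ell(m)=\log(1+e^{-m})$. Write $q=-\ell'$. At $h=0$, the loss has minimum $L_0$ at the unique $S>0$ satisfying

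$$(1-\epsilon)\mathbb E[a\,q(Sa)]=\epsilon b\,q(-Sb).\tag{2}$$

We call $(h,s)=(0,S)$ the *background-only predictor*.

**Training.** We consider three learners.

- **(N) Narrow network.** Here $h=g(Wx)$ with $W\in\mathbb R^{n\times d}$ and $n$ fixed. The head $g$ has any depth, width, and activations.
- **(T) Two-layer network.** Here $h=\sum_{i\le n}\alpha_i\sigma(w_i\cdot x+\beta_i)$ with a fixed Lipschitz activation. Initially $\alpha_i=0$, $|\beta_i|\le1$, and each $w_i$ is uniform on the unit sphere.
- **(F) Fitted head.** Here $h=g(u)$ with $u=\kappa Wx+\sqrt{1-\kappa^2}\,\xi$. The matrix $W\in\mathbb R^{r\times d}$ has orthonormal rows, and $\xi$ is independent standard Gaussian noise. At each time, $(g,s)$ minimizes $L$ over measurable $g$ and real $s$. The matrix $W$ follows Riemannian gradient flow on this minimum.

In (N) and (F), $W(0)$ is a uniformly random matrix with orthonormal rows. Learners (N) and (T) start at the background-only predictor and train all parameters by gradient flow. The weight $s$ may be trained directly or through factors.

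The noise in (F) keeps the fitted head smooth. We take $\kappa_0\le\kappa<1$, where $\kappa_0\ge2^{-1/2}$ is specified in Appendices A.4 and A.5 and depends only on $f$, $\epsilon$, and the error target.

Our lower bounds use only $L(0)\le L_0$ and the energy inequality

$$\int_0^t\|\dot\theta\|^2\le L(0)-L(t).\tag{3}$$

Here $\theta=W$ for (N) and (F), and $\theta=(\alpha_i,w_i,\beta_i)_i$ for (T).

**First correction time.** Fix $\delta\in(0,1/2)$. Let $T_P$ be the first time at which the counterexample error $\Pr(yh-sb\le0)$ is at most $\delta$. Fix also $\eta\in(0,1)$. Every bound on a correction time below holds with probability at least $1-\eta$ over the initialization.

## 3 How the Majority Cancels Counterexample Gradients

### 3.1 The Effective Label

At the background-only predictor, the derivative of the loss in the direction $h$ is $-\mathbb E[R_Ph]$, where

$$R_P(z)=f(z)\Big[\underbrace{\epsilon\,q(-Sb)}_{\text{direct}}+\underbrace{(1-\epsilon)\,\mathbb E_P[q(Sa)\mid z]}_{\text{majority response}}\Big].\tag{4}$$

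We call $R_P$ the *effective label*. Let $\tau_K(P)$ be the norm of its projection, in Gaussian $L^2$, onto polynomials of degree less than $K$.

Both terms in brackets are positive, and (2) makes their means comparable. The direct term weights all images equally. The majority response concentrates on images with weak backgrounds. Its correlation with a polynomial can therefore oppose the direct one.

**Proposition 3.1 (Cancellation).**

*(a) If $K>\deg_\pm f$, then $\tau_K(P)>0$ for every pairing.*

*(b) Let $K,J,\Delta$ be positive integers with $K\le\deg_\pm f$. For every sufficiently large $b$, there are a law $\nu$ on $\{1,1+\Delta,\dots,1+(J+1)\Delta\}$, a pairing $P$, and a pairing $P_\epsilon$ for each sufficiently small $\epsilon$, all matched to order $J$, such that*

$$e^{-S}=\Theta(\epsilon),\qquad \tau_K(P)=O(\epsilon^{1+\Delta}),\qquad \tau_K(P_\epsilon)=0.$$

*(c) For $f_\wedge$, the conclusion of (b) holds for every $K$ and every $b>0$.*

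The pairing $P$ does not depend on $\epsilon$. If more counterexamples are added, the balance (2) raises the majority response in proportion, and the leading cancellation persists.

### 3.2 From Cancellation to Delay

A random first layer is nearly orthogonal to $U$, so it detects the high-degree components of $R_P$ only weakly. Put $H_0=\epsilon\,\ell''(Sb)$. For a radius $\lambda$, define

$$\mathcal E=\begin{cases}(\tau_K(P)+\lambda^K)^2/H_0^2&\text{for (N) and (F)},\\ \sqrt n\,(\tau_K(P)+\lambda^K)&\text{for (T)}.\end{cases}$$

For (F), set $n=r$.

**Proposition 3.2 (Delay).** *If $C\sqrt{\log(2n)/d}\le\lambda\le c$ and $\mathcal E\le cH_0$, then*

$$T_P\ge c\lambda^2/\mathcal E.$$

*The constants depend only on $r,K,b,\eta$, the largest strength, and a positive lower bound on $S$, together with $n$ for (N) and $\sigma$ for (T).*

Within distance $\lambda$ of its initialization, the learner can reduce the loss below $L_0$ by only $O(\mathcal E)$. Inequality (3) then limits its speed. Proofs are in Appendices A.1 and A.2.

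## 4 Correction Times and Threshold Degree

### 4.1 The Worst Pairing

Proposition 3.1(a) limits cancellation only at the start of training. Later the head changes the sample weights, and new plateaus may appear. The threshold degree controls all of them.

**Theorem 4.1 (Worst-case correction time).** *The following hold for all sufficiently large $d$, with constants independent of $d$.*

*(a) If $k=\deg_\pm f<\infty$, then for every pairing $P$ and all admissible $b$ and $\epsilon$, learner (F) satisfies*

$$T_P\le C\,d^{k-1}\log d.$$

*(b) Let $1\le k\le\deg_\pm f$ and $J\ge1$. For every sufficiently large $b$, and then every sufficiently small $\epsilon$, there is a pairing $P$, matched to order $J$ and independent of $d$, for which (F) and (N) satisfy*

$$T_P\ge c\,d^{k-1}.$$

In particular, halfspaces are the only balanced labels that (F) corrects in logarithmic time under all pairings and strengths.

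For (a), we show that the log-determinant of the overlap between $W$ and $U$ never decreases. While counterexamples remain misclassified, a polynomial with the sign of the label correlates with the residual, whatever the current sample weights are. This forces the log-determinant to grow at a rate at least of order $d^{1-k}$.

### 4.2 An Unbounded Gap for Two Halfspaces

The label $f_\wedge$ has infinite threshold degree, but it is easy under independent pairing.

**Theorem 4.2 (Unbounded pairing gap).** *Let $f=f_\wedge$. Fix $b>0$ and positive integers $J$ and $k$. There is a strength law $\nu$, with independent pairing $Q$, such that the following hold for all sufficiently small $\epsilon$.*

*(a) For all $d\ge1/\epsilon$, learner (F) has $T_Q\le C\epsilon^{-1}\log d$, with $C$ independent of $\epsilon$ and $d$.*

*(b) One pairing $P$, matched to order $J$ and independent of $\epsilon$ and $d$, has*

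$$T_P\ge\epsilon^{-k}\qquad\text{for all }d\ge1/\epsilon.$$

*This holds for (F), for (N), and for (T) with $n\le\epsilon^{-k}$.*

*(c) A pairing $P_\epsilon$, matched to order $J$ and independent of $d$, has $T_{P_\epsilon}\ge d^k$ for all sufficiently large $d$. This holds for (F), for (N), and for (T) with $n\le d^k$.*

The label and the counterexamples stay the same as $k$ grows. For (F), no finite number of matched mixed moments therefore confines the ratio of correction times to a fixed polynomial in $d$ and $1/\epsilon$. When $J\ge2$, the compared datasets even have the same squared loss at every predictor $h(x)+sx_{\rm s}$. Appendices A.3–A.6 prove both theorems.

## 5 Discussion and Conclusion

The indirect pathway of Anonymous (2026) helps because the robust coordinate already has the sign of the label. When the feature must be learned, the same pathway can erase the direct signal. A background that does not vary with the image within a class hides this effect, because it only rescales the label in (4).

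Our examples also have a simple remedy. Shuffling majority backgrounds within each class turns $P$ into $Q$. For (F), this removes the delay in Theorem 4.2 without adding a counterexample.

The results have three limits. The slow pairings are constructed for the label and for $b$, and we do not claim that they are typical. The upper bounds concern the fitted-head learner, so for (N) and (T) we prove a delay but not a separation. All results concern population gradient flow, and we do not determine whether sampling noise shortens the delay.

## A Theoretical Analysis

Norms of random variables are $L^2$ norms, and $\|M\|$ is the operator norm of a matrix. Distances between parameters are Euclidean. Constants $c$ and $C$ may change between lines.

We use Mehler's formula. If $u$ and $z$ are standard Gaussian variables with correlation $\rho$, the Hermite polynomials satisfy $\mathbb E[\mathrm{He}_j(u)\mid z]=\rho^j\mathrm{He}_j(z)$.

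### A.1 Cancellation under Matched Pairings

We prove Proposition 3.1. If $p\ne0$ and $fp\ge0$, then $\mathbb E[R_Pp]\ge\frac\epsilon2\mathbb E|p|>0$. This gives (a).

For (b) and (c), we first find a bounded function $\omega$ with

$$\mathbb E\omega=1,\qquad\inf\omega>\frac1{1+b},\qquad\mathbb E[f\omega p]=0\quad\text{whenever }\deg p<K.\tag{A.1}$$

Let $\Psi(z)$ be the vector of monomials of degree less than $K$.

**A reweighting for a general label.** Consider the vectors $\mathbb E[f\omega\Psi]$, where $\omega$ is bounded and $\inf\omega>0$. They form a convex set. If this set omits zero, finite-dimensional separation gives a polynomial $p\ne0$ of degree less than $K$ with $\mathbb E[f\omega p]\ge0$ for all such $\omega$. Letting $\omega$ decrease to $\mathbf 1\{fp<0\}$ gives $fp\ge0$ almost everywhere. This contradicts $K\le\deg_\pm f$. So the set contains zero, and normalizing gives (A.1) for all large $b$.

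**A nearly uniform reweighting for two halfspaces.** Fix $b>0$ and let $f=f_\wedge$. Consider the convex set of vectors $\mathbb E[f(1+w)\Psi]$, where $w\ge0$ is bounded and $\mathbb Ew\le b/2$. If it omits zero, some $p\ne0$ satisfies $\mathbb E[f(1+w)p]\ge0$ for all such $w$. Taking $w=\frac b2\mathbf 1_B/\Pr(B)$ for arbitrary $B$ gives

$$fp\ge-\tfrac2b\,\mathbb E[fp]\quad\text{almost everywhere}.$$

A nonzero constant $p$ violates this, because $\mathbb Ef=0$. Otherwise let $p_j$ be the leading homogeneous part of $p$, with $j\ge1$. By continuity, the inequality holds everywhere off the boundary of the positive class. Following rays to infinity gives $p_j\ge0$ on the open positive quadrant and $p_j\le0$ on the other three open quadrants.

Now use $p_j(-z)=(-1)^jp_j(z)$. If $j$ is even, $p_j$ vanishes on the first quadrant. If $j$ is odd, it vanishes on the second. Either case gives $p_j=0$, a contradiction. Hence some $w$ gives the zero vector, and $\omega=(1+w)/(1+\mathbb Ew)$ satisfies (A.1).

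**Realizing the reweighting.** Let $a_i=1+i\Delta$ for $0\le i\le J+1$. Put $\nu(a_0)=\nu_0$, and give the other strengths equal mass. For a parameter $\chi$, define

$$P^\chi(a_i\mid z)=\nu(a_i)+\chi\,\nu_0\,(\omega(z)-1)\,(-1)^i\binom{J+1}{i}.\tag{A.2}$$

Restrict $\chi$ to a small neighborhood of $1+1/b$. The entry $i=0$ is positive because $\sup(1-\omega)<b/(1+b)$. The other entries are positive once $\nu_0>0$ is fixed small enough.

A finite difference of order $J+1$ annihilates polynomials of degree at most $J$. Thus (A.2) sums to one and has the required conditional moments. Since $\mathbb E[\omega-1]=\mathbb E[f(\omega-1)]=0$, the strength has law $\nu$ in each class. So $P^\chi$ is matched to order $J$, and $S$ does not depend on $\chi$.

Substituting (A.2) into (4) and using (2) gives $R_{P^\chi}=f\,[B_0+\chi B_1(\omega-1)]$, where

$$B_0=(1-\epsilon)\,\mathbb E_\nu[(1+a/b)\,q(Sa)],\qquad B_1=(1-\epsilon)\,\nu_0\sum_i(-1)^i\binom{J+1}iq(Sa_i).$$

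By (A.1), $\tau_K(P^\chi)\le|B_0-\chi B_1|$.

The left side of (2) is $\Theta(e^{-S})$ and the right side is $\Theta(\epsilon)$. Hence $e^{-S}=\Theta(\epsilon)$, and $q(Sa_i)=O(\epsilon^{1+\Delta})$ for $i\ge1$. It follows that

$$B_1=\Theta(\epsilon),\qquad B_0=(1+1/b)B_1+O(\epsilon^{1+\Delta}).$$

Take $\chi=1+1/b$ for $P$. Take $\chi=B_0/B_1$ for $P_\epsilon$, which is admissible for small $\epsilon$. ∎

### A.2 The Loss near Initialization

We prove Proposition 3.2. Write $\tau=\tau_K(P)$, $\tilde s=s-S$, $m_0=SA$, $\pi=q(m)$, and $\pi_0=q(m_0)$. Define

$$\mathcal D=\ell(m)-\ell(m_0)+\pi_0(m-m_0),\qquad\psi(v)=\tfrac13\min\{v^2,|v|\}.$$

Since $|\ell'''|\le\ell''$, we have $\ell''(m_0+v)\ge\ell''(m_0)e^{-|v|}$. Integrating twice and using $e^{-|v|}-1+|v|\ge\psi(v)$ gives the first bound below. The second follows from $0\le\ell''\le1/4$:

$$\mathcal D\ge\ell''(m_0)\,\psi(m-m_0),\qquad\mathcal D\ge2(\pi-\pi_0)^2.\tag{A.3}$$

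Equation (2) says that $\mathbb E[\pi_0A]=0$. Therefore

$$L-L_0=\mathbb EX,\qquad X:=\ell(m)-\ell(m_0)+\pi_0\tilde sA=\mathcal D-\pi_0yh.\tag{A.4}$$

Let $u$ be a standard Gaussian vector that is linear in $(x,\xi)$. Suppose $M=\mathbb E[uz^\top]$ satisfies $\|M\|\le4\lambda$, and put $\bar R(u)=\mathbb E[R_P\mid u]=\mathbb E[y\pi_0\mid u]$. In singular-vector coordinates, Mehler's formula shows that conditioning contracts the degree-$j$ Hermite component by a factor at most $\|M\|^j$. Since $|R_P|\le1$,

$$\|\bar R\|\le\tau+(4\lambda)^K.\tag{A.5}$$

**Lemma A.1 (No head makes progress).** *Let $h=g(u)$ for such a vector $u$ and any measurable $g$. Suppose $L\le L_0$, $\lambda\le c$, and $\mathcal E=(\tau+\lambda^K)^2/H_0^2\le cH_0$. Then*

$$L_0-L\le C\mathcal E,\qquad\|\pi-\pi_0\|^2\le C\mathcal E.\tag{A.6}$$

*Proof.* Let $\mathcal G$ be the event that $|\bar R|\le H_0/24$ and $|\mathbb E[y\mid u]|\le1/2$. Given $u$, the vector $z$ has law $\mathcal N(M^\top u,I-M^\top M)$. Pinsker's inequality gives $|\mathbb E[y\mid u]|\le|M^\top u|+C\lambda^2$. Markov's inequality, applied to $\bar R^2$ and $|M^\top u|^{2K}$, then gives

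$$p_{\rm bad}:=\Pr(\mathcal G^c)\le C\mathcal E.$$

On $\mathcal G$, each label has conditional probability at least $1/4$. On a counterexample, $m-m_0=yg-\tilde sb$, and for one of the labels this has absolute value $|g|+b|\tilde s|$. By (A.3),

$$\mathbb E[\mathcal D\mid u]\ge\tfrac{H_0}4\,\psi(|g|+b|\tilde s|)\quad\text{on }\mathcal G.\tag{A.7}$$

Also on $\mathcal G$,

$$|\bar Rg|\le\tfrac{H_0}8\psi(g)+6\bar R^2/H_0.$$

For $|g|\ge1$ this follows from $|\bar R|\le H_0/24$. For $|g|\le1$ it is the arithmetic-geometric mean inequality. Hence $\mathbb E[X\mid u]\ge\frac12\mathbb E[\mathcal D\mid u]-6\bar R^2/H_0$ on $\mathcal G$.

Off $\mathcal G$, use $\ell(m)\ge0$ and $\mathbb E[\ell(m_0)\mid u]\le\log2+L_0\le2$. These give $\mathbb E[X\mid u]\ge-2-C|\tilde s|$. With $Y=\mathbb E[\mathcal D\mathbf 1_{\mathcal G}]$, we obtain

$$L-L_0\ge Y/2-C\mathcal E-Cp_{\rm bad}|\tilde s|.$$

We have $p_{\rm bad}\le1/2$, so (A.7) gives $b|\tilde s|\le1+3\psi(b\tilde s)\le1+24Y/H_0$. If $\mathcal E/H_0$ is small enough, then $Cp_{\rm bad}|\tilde s|\le C\mathcal E+Y/4$. Therefore

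$$0\ge L-L_0\ge Y/4-C\mathcal E.$$

This proves the first claim and shows that $Y\le C\mathcal E$. Finally, (A.3) gives $\|\pi-\pi_0\|^2\le Y/2+p_{\rm bad}$. ∎

**The bounds hold in a ball.** We claim that (A.6) holds along training while $\theta$ is within distance $\lambda\le1/2$ of $\theta(0)$.

For (N) and (F), $\mathbb E\|W(0)U\|_F^2=nr/d$. Thus $\|W(0)U\|\le\lambda$ with probability at least $1-\eta$. In the ball, $\|WU\|\le2\lambda$ and the singular values of $W$ are at least $1/2$. Lemma A.1 applies, with $u=(WW^\top)^{-1/2}Wx$ for (N) and with the given $u$ for (F).

For (T), concentration on the sphere and a union bound give $\max_i|U^\top w_i(0)|\le\lambda$ with probability at least $1-\eta$. In the ball, $|U^\top w_i|/|w_i|\le4\lambda$, each neuron has $L^2$ norm at most $C$, and $\sum_i|\alpha_i|\le\sqrt n$. Applying (A.5) to each neuron gives $|\mathbb E[R_Ph]|\le C\mathcal E$. By (A.4),

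$$0\le L_0-L=\mathbb E[R_Ph]-\mathbb E\mathcal D.$$

Together with (A.3), this gives (A.6).

**Correction requires leaving the ball.** A correctly classified counterexample has $\pi<1/2<q(-Sb)=\pi_0$. By (A.6), counterexample accuracy in the ball is at most

$$\frac{C\mathcal E}{\epsilon\,(q(-Sb)-1/2)^2}\le\frac12,$$

because $\mathcal E\le cH_0\le c\epsilon$. So $T_P$ is at least the first time $t$ at which $\|\theta(t)-\theta(0)\|=\lambda$. Cauchy–Schwarz and (3) give $\lambda^2\le t\,(L_0-L(t))\le Ct\mathcal E$. ∎

### A.3 Dynamics with a Fitted Head

For learner (F), define

$$M=\kappa WU,\quad G=M^\top M,\quad\Sigma=I-G,\quad\Gamma=\kappa^2I-G\succeq0,\quad\zeta=z-M^\top u.$$

The vector $\zeta$ is independent of $u$ and has covariance $\Sigma\succeq(1-\kappa^2)I$. At the fitted $(g,s)$, put

$$H(u)=\mathbb E[\pi(1-\pi)\mid u],\qquad v(u)=\mathbb E[y\pi\,\Sigma^{-1}\zeta\mid u],\qquad N=\mathbb E\!\left[\frac{vv^\top}{H}\right].$$

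Constants in this subsection and the next may depend on $f,P,b,\epsilon,\delta,\eta,\kappa$, but not on $W$ or $d$.

**Lemma A.2 (Overlap dynamics).** *The minimizer $(g,s)$ is unique, $|s|\le C$, and the minimized loss is continuously differentiable in $W$. Moreover,*

$$\mathbb E[y\pi\mid u]=0,\qquad H\nabla g=Mv,\qquad H\asymp|q'(g)|.\tag{A.8}$$

*Along every solution of the flow with $G(0)\succ0$, the least eigenvalue of $G$ is nondecreasing, and*

$$\frac{\mathrm d}{\mathrm dt}\log\det G=2\operatorname{tr}(N\Gamma).\tag{A.9}$$

*Proof.*

**The minimizer.** Both classes have positive measure in a fixed ball. The Gaussian density therefore gives $p_\pm(u):=\Pr(y=\pm1\mid u)\ge ce^{-C|u|^2}$.

Given $u$, the loss is strictly convex in $(g,s)$, since it contains the two counterexample margins $\pm g-sb$. It is coercive in $g$. One of the labels has $yg\le0$. Considering counterexamples when $s>0$ and majority samples when $s<0$ shows that the conditional loss is at least $c|s|\min(p_+,p_-)$.

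After pointwise minimization in $g$, the loss is thus strictly convex and uniformly coercive in $s$. It is continuous in $(s,M)$ by dominated convergence. Hence the minimizer is unique and continuous in $M$, and $|s|\le C$.

Stationarity in $g(u)$ is the first identity in (A.8). The implicit function theorem makes $g$ smooth. Differentiating that identity in $u$ through the conditional Gaussian density gives the second. The third holds because $sA$ is bounded.

**Differentiability.** Since $\pi\asymp q(yg)$, stationarity gives $e^g\asymp p_+/p_-$. Thus $|g|\le C(1+|u|^2)$ and $\mathbb E[\pi\mid u]\asymp H\asymp e^{-|g|}$. Truncating $|\Sigma^{-1}\zeta|$ at a level $\Lambda$ gives

$$|v|\le\Lambda\,\mathbb E[\pi\mid u]+Ce^{-c\Lambda^2}.$$

Taking $\Lambda=C(1+|u|)$ shows that $|v|/H\le C(1+|u|)$. The same bound holds for $|\nabla g|$.

By dominated convergence, the derivative in $W$ of the loss, with $(g,s)$ frozen at the minimizer for $W'$, is continuous in $(W,W')$. The change in the minimized loss from $W$ to $W'$ lies between the changes obtained by freezing either endpoint's minimizer. So the minimized loss is continuously differentiable, and its derivative can be computed with the head frozen. In particular, the flow has global solutions.

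**The flow.** The minimized loss is invariant under rotations of the rows of $W$. Its Riemannian gradient flow is therefore

$$\dot W=\kappa\,\mathbb E[y\pi\,\nabla g(u)\,x^\top](I-W^\top W).$$

The vector $z_\perp=U^\top(I-W^\top W)x$ is independent of $u$, and its cross-covariance with $\zeta$ is $\Gamma/\kappa^2$. Hence $\mathbb E[z_\perp\mid u,z,A]=\Gamma\Sigma^{-1}\zeta/\kappa^2$. Using (A.8),

$$\dot M=\kappa^2\,\mathbb E[y\pi\,\nabla g\,z_\perp^\top]=\mathbb E[\nabla g\,v^\top]\,\Gamma=MN\Gamma.$$

It follows that $\dot G=GN\Gamma+\Gamma NG$. A unit eigenvector $e$ of $G$ with eigenvalue $\gamma$ satisfies

$$e^\top\dot Ge=2\gamma(\kappa^2-\gamma)\,e^\top Ne\ge0.$$

The right derivative of the least eigenvalue is the minimum of this expression over its eigenspace, so that eigenvalue is nondecreasing. Jacobi's formula gives (A.9). ∎

The matrix $\sqrt d\,W(0)U$ converges in law to an $r\times r$ standard Gaussian matrix. For large $d$, with probability at least $1-\eta$, we therefore have

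$$G(t)\succeq(c/d)\,I\quad\text{for all }t\ge0,\tag{A.10}$$

where $c$ depends only on $r$ and $\eta$.

### A.4 An Upper Bound for Every Pairing

We prove Theorem 4.1(a). Let $p\ne0$ have degree $k$ and satisfy $fp\ge0$. Since $p$ vanishes only on a null set,

$$c_1:=\frac\epsilon2\inf_{\Pr(B)\ge\delta}\mathbb E[|p|\mathbf 1_B]>0.$$

Before correction, $\pi\ge1/2$ on more than a $\delta$ fraction of counterexamples. Therefore

$$\mathbb E[y\pi p(z)]=\mathbb E[\pi|p(z)|]\ge c_1.\tag{A.11}$$

Fix such a time. Rotate $u$ and $z$ so that $M=\operatorname{diag}(\sqrt{\gamma_i})$, and put $\gamma=\min_i\gamma_i$. The pairs $(u_i,z_i)$ are then independent. We will show that $\operatorname{tr}(N\Gamma)\ge c\gamma^{k-1}$.

**Removing the learned directions.** Let $\iota>0$ be small, and require $1-\kappa_0^2\le\iota$. Define

$$\mathcal I=\{i:\kappa^2-\gamma_i\ge\iota\},\qquad N_{\mathcal I}=\sum_{i\in\mathcal I}N_{ii}.$$

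Let $\bar u$ collect the coordinates of $u$ outside $\mathcal I$. These coordinates satisfy $\mathbb E(z_i-u_i)^2\le4\iota$.

Put $\hat p=p(z_{\mathcal I},\bar u)$. The mean value theorem and Cauchy–Schwarz give $\mathbb E|p-\hat p|\le C_p\sqrt\iota$, where $C_p$ depends only on $p$ and not on the rotation. Choose $\iota$ so that this is at most $c_1/2$. The choice depends only on $f$, $\epsilon$, and $\delta$. By (A.11),

$$\mathbb E[y\pi\hat p]\ge c_1/2.\tag{A.12}$$

**An unbiased surrogate.** Expand $\hat p=\sum_{|\beta|\le k}p_\beta(\bar u)\,\mathrm{He}_\beta(z_{\mathcal I})$, where $\|p_\beta\|\le C$. For each multi-index $\beta\ne0$, choose $i\in\mathcal I$ with $\beta_i>0$. Let $\beta'$ be $\beta$ with its $i$th entry reduced by one, and set

$$Z_\beta=\frac{\zeta_i}{1-\gamma_i}\,\mathrm{He}_{\beta'}(u_{\mathcal I})\prod_{j\in\mathcal I}\gamma_j^{-\beta'_j/2}.$$

Mehler's formula and the Hermite recurrence give

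$$\mathbb E[\zeta_i\,\mathrm{He}_j(u_i)\mid z_i]=\gamma_i^{j/2}(1-\gamma_i)\,\mathrm{He}_{j+1}(z_i).$$

Consequently $Z=p_0+\sum_{\beta\ne0}p_\beta Z_\beta$ satisfies

$$\mathbb E[Z\mid z,\bar u,A]=\hat p,\qquad\|Z\|\le C\gamma^{-(k-1)/2}.\tag{A.13}$$

Now condition $y\pi Z$ on $u$. The term $p_0$ contributes zero by (A.8). In every other term, $y\pi\zeta_i/(1-\gamma_i)$ is replaced by $v_i$. Since $\|v_i\|^2\le N_{ii}$, Cauchy–Schwarz gives

$$|\mathbb E[y\pi Z]|\le C\gamma^{-(k-1)/2}\sqrt{N_{\mathcal I}}.\tag{A.14}$$

**Freezing the head in the other directions.** Define $\bar g(\bar u)$ by $q(\bar g)=\mathbb E[q(g)\mid\bar u]$, and let $\bar\pi=q(y\bar g+sA)$. Because $sA$ is bounded, the derivative of $q(\pm g+sA)$ in $g$ is at most $C|q'(g)|$ in absolute value. Hence $|\pi-\bar\pi|\le C|q(g)-q(\bar g)|$.

Apply the Gaussian Poincaré inequality, $\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2$, in the coordinates $u_{\mathcal I}$. With (A.8), it gives

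$$\|\pi-\bar\pi\|^2\le C\,\mathbb E\big[H|\nabla_{\mathcal I}g|^2\big]=C\sum_{i\in\mathcal I}\gamma_iN_{ii}\le CN_{\mathcal I}.\tag{A.15}$$

The variable $y\bar\pi$ is a function of $(z,\bar u,A)$, so it is orthogonal to $\hat p-Z$. Combining (A.12)–(A.15),

$$\frac{c_1}2\le\mathbb E[y\pi Z]+\mathbb E\big[y(\pi-\bar\pi)(\hat p-Z)\big]\le C\gamma^{-(k-1)/2}\sqrt{N_{\mathcal I}}.$$

Thus $\operatorname{tr}(N\Gamma)\ge\iota N_{\mathcal I}\ge c\gamma^{k-1}$.

By (A.9) and (A.10), $\log\det G$ grows at rate at least $cd^{1-k}$ until correction. It starts above $-C\log d$ and never exceeds zero. Hence $T_P\le Cd^{k-1}\log d$. ∎

### A.5 Fast Correction under Independent Pairing

We prove Theorem 4.2(a) for every strength law $\nu$. Constants here depend only on $o_1,o_2,\delta,\eta$.

**A lower bound on $N$.** Under $Q$, the variable $A$ is independent of $(u,z)$. Put

$$\pi_\pm(u)=\mathbb E_A\,q(\pm g(u)+sA),\qquad v_0(u)=\mathbb E[\mathbf 1_{y=1}\Sigma^{-1}\zeta\mid u].$$

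Then $v=(\pi_++\pi_-)v_0$ and $H\le\pi_++\pi_-$. Whatever the sign of $s$, the event $sA\le0$ has probability at least $\epsilon$. On that event, $q(g+sA)+q(-g+sA)\ge1$. Hence $\pi_++\pi_-\ge\epsilon$, and $N\succeq\epsilon\,\mathbb E[v_0v_0^\top]$.

Let $F_1=\mathbb E[\mathbf 1_{y=1}z]$ and $F_2=\mathbb E[\mathbf 1_{y=1}(zz^\top-I)]$. Gaussian conditioning gives

$$\mathbb E[\zeta\mid z]=\Sigma z,\qquad\mathbb E[\zeta u^\top\mid z]=\Sigma(zz^\top-I)M^\top.$$

Thus $\mathbb Ev_0=F_1$ and $\mathbb E[v_0u^\top]=F_2M^\top$. Bessel's inequality for the orthonormal functions $1,u_1,u_2$ yields

$$N\succeq\epsilon\,(F_1F_1^\top+F_2GF_2).\tag{A.16}$$

**One direction reveals the other.** Put $l_i=\Phi'(o_i)/\Phi(o_i)$. Direct integration gives

$$F_1=\frac12\begin{pmatrix}l_1\\l_2\end{pmatrix},\qquad F_2=\frac12\begin{pmatrix}-o_1l_1&l_1l_2\\l_1l_2&-o_2l_2\end{pmatrix}.$$

So $F_1$ is an eigenvector of $F_2$ only if $l_1(l_1+o_1)=l_2(l_2+o_2)$. The quantity $l_i(l_i+o_i)$ is the derivative at $-o_i$ of the normal hazard function $\Phi'/(1-\Phi)$. That function is strictly convex on $\mathbb R$ (Sampford, 1953). Since $o_1\ne o_2$, the vector $F_1$ is not an eigenvector of $F_2$. By compactness, every orthonormal basis $e_1,e_2$ satisfies

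$$(e_2^\top F_1)^2+(e_2^\top F_2e_1)^2\ge c.\tag{A.17}$$

Take an eigenbasis of $G$, with eigenvalues $\gamma_1\ge\gamma_2$. If $\gamma_1\le\kappa^2/2$, then $\Gamma\succeq I/4$, and (A.16) gives $\operatorname{tr}(N\Gamma)\ge\epsilon|F_1|^2/4$. Otherwise $\gamma_1\ge1/4$, and (A.16)–(A.17) give $e_2^\top Ne_2\ge c\epsilon$. In both cases,

$$\operatorname{tr}(N\Gamma)\ge c\epsilon\,(1-\gamma_2/\kappa^2).$$

**Convergence.** Let $\Xi=\kappa^2/\sqrt{\det G}-1\ge0$. Since $\gamma_2\le\gamma_1\le\kappa^2$,

$$(1+\Xi)^{-2}\le\gamma_2/\kappa^2\le(1+\Xi)^{-1}.$$

By (A.9), $\dot\Xi=-(1+\Xi)\operatorname{tr}(N\Gamma)\le-c\epsilon\,\Xi$. By (A.10), $\Xi(0)\le Cd$. Therefore

$$\|\Sigma(t)\|=1-\gamma_2\le1-\kappa^2+2\Xi\le1-\kappa^2+Cd\,e^{-c\epsilon t}.\tag{A.18}$$

**Correction.** Put $\varsigma=\|\Sigma\|^{1/3}\le1$. The guess $\hat y=f_\wedge(M^\top u)$ can be wrong only if $|z_i+o_i|\le\varsigma$ or $|\zeta_i|>\varsigma$ for some $i$. By the normal density bound and Chebyshev's inequality, this has probability at most $4\varsigma$. The head $\hat y\log(1/\varsigma)$ with $s=0$ therefore has loss at most

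$$\varsigma+4\varsigma\log(1+1/\varsigma)\le5\sqrt\varsigma.$$

The fitted head does at least as well. The counterexample error of any predictor is at most $L/(\epsilon\log2)$. So correction has occurred once $\|\Sigma\|\le(\epsilon\delta/8)^6$.

Require $1-\kappa_0^2\le\frac12(\epsilon\delta/8)^6$. Then (A.18) gives $T_Q\le C\epsilon^{-1}\log(d/\epsilon)$. For $d\ge1/\epsilon$, this is at most $2C\epsilon^{-1}\log d$. ∎

### A.6 The Lower Bounds

**Theorem 4.1(b).** Use $P_\epsilon$ from Proposition 3.1(b), with $K=k$ and $\Delta=1$. Take $\lambda=Cd^{-1/2}$. Since $\epsilon$ is fixed and $\tau_k=0$, we have $\mathcal E=O(d^{-k})$. Proposition 3.2 applies for large $d$ and gives $T_{P_\epsilon}\ge cd^{k-1}$.

**Theorem 4.2(b).** Choose an integer $K\ge6k+6b+8$. Take $\nu$, $P$, and $P_\epsilon$ from Proposition 3.1(c), with $\Delta=K$. Then $\tau_K(P)=O(\epsilon^K)$ and $H_0=\Theta(\epsilon^{1+b})$. Also $S\ge1$ for small $\epsilon$, so the constants in Proposition 3.2 do not depend on $\epsilon$.

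The radius $\lambda=\epsilon^{1/4}$ is admissible for small $\epsilon$, because $d\ge1/\epsilon$ and $n\le\epsilon^{-k}$. For (N) and (F), $\mathcal E=O(\epsilon^{K/2-2-2b})$. For (T), $\mathcal E=O(\epsilon^{K/4-k/2})$. In each case,

$$\mathcal E=O(\epsilon^{k+b+2})=o(H_0).$$

Proposition 3.2 gives $T_P\ge c\,\epsilon^{-k-b-3/2}\ge\epsilon^{-k}$ for small $\epsilon$.

**Theorem 4.2(c).** Keep the same $K$ and $\nu$, fix a small $\epsilon$, and use $P_\epsilon$ with $\lambda=d^{-1/4}$. Now $\tau_K=0$. Thus $\mathcal E=O(d^{-K/2})$ for (N) and (F), and $\mathcal E=O(d^{k/2-K/4})$ for (T). Both are $O(d^{-k-2})$. Proposition 3.2 gives $T_{P_\epsilon}\ge c\,d^{k+3/2}\ge d^k$ for large $d$. ∎
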